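# Efficient Inference Over Worst-case Subpopulations with Slowly Converging Effect Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case treatment effect (WTE) is the least favorable average effect among subpopulations of a given size. Existing central limit theorems for it require the conditional average treatment effect (CATE) to be learned faster than $n^{-1/4}$. We show that only the learner's systematic error must be this small. If the CATE has a $\beta$-Hölder density near the relevant quantile, the learner's noise may be of order $n^{-\gamma}$ for any $\gamma>1/(4+2\beta)$, provided its weighted averages fluctuate at the parametric rate. Our estimator is semiparametrically efficient, uniformly over subpopulation sizes, and is monotone in the size. Lower bounds over all estimators show that our exponents for the noise and for the systematic error are both optimal.

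## 1 Introduction

A treatment that helps a study population on average can harm a large part of it, and the finding may then fail when the population changes. Jeong and Namkoong [1] measure this fragility by $\mathrm{WTE}_\alpha$, the worst average effect over subpopulations of size at least $\alpha$. Their main theorem gives an efficient estimator when the CATE is learned at rate $o(n^{-1/3})$ in supremum norm. Kallus [2] weakened the requirement to $o(n^{-1/4})$.

This is still demanding when there are many covariates. Least squares cannot meet it with more than $\sqrt n$ features, even if the model is correct and the fit is unbiased. The obstacle is that the WTE is a convex, nonsmooth function of the CATE, so noise in the fit turns into bias in the estimate.

We remove this bias by refitting the learner on independent blocks of data. Write the learner's error as $B+\xi$. The systematic part $B$ is arbitrary. The noise $\xi$ is *diffuse*, meaning that each fixed weighted average of it is of order $n^{-1/2}$. Suppose the CATE has a $\beta$-Hölder density near its $(1-\alpha)$-quantile, $\xi$ has size $n^{-\gamma}$, and $B$ has $L^p$ norm $n^{-\rho}$. Theorem 1 gives efficient inference whenever

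$$
\gamma>\gamma_\beta:=\frac1{4+2\beta}
\qquad\text{and}\qquad
\rho>\frac14+\frac{\gamma_\beta}{p}. \tag{1}
$$

Theorem 2 shows that if either inequality is strictly reversed, no estimator is uniformly root-$n$ consistent. The table gives some consequences. In its last two columns, powers of $n$ hold up to an arbitrarily small change in the exponent.

| | [1] | [2] | Here, $\beta=1$ | Here, general $\beta$ |
|---|---|---|---|---|
| Total CATE error | $o(n^{-1/3})$ | $o(n^{-1/4})$ | $n^{-1/6}$ | $n^{-1/(4+2\beta)}$ |
| Features in a linear model | below $n^{1/3}$ | below $n^{1/2}$ | $n^{2/3}$ | $n^{(1+\beta)/(2+\beta)}$ |
| Smoothness of the CATE on $[0,1]^d$, in a trial | $s>d$ | $s>d/2$ | $s>3d/8$ | $s>\frac d4\cdot\frac{2+\beta}{1+\beta}$ |

Thus any polynomial rate for the noise suffices if the density is smooth enough. The estimator is also monotone in $\alpha$, a property that [1, Section 6] asked for in an efficient estimator.

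**Related work.** The closest result is [2, Theorem 4.2]; Remark 8 there suggests rearrangement to restore monotonicity. Li et al. [3] treat worst-case prediction loss under an $n^{-1/3}$ rate. The value of the optimal treatment rule [4] is a closely related target. For it, Chen, Chen and Gao [5] assume $o(n^{-1/4})$ in supremum norm. Whitehouse et al. [6] smooth the maximum and, for a bounded density, need $o(n^{-3/8})$ in $L^2$.

We build on several earlier ideas. Newey and Robins [7] fit nuisances on separate samples so that only their biases multiply, and McClean et al. [8] extend this beyond series estimators. Koltchinskii and Li [9] estimate smooth functionals by Taylor expansions with independent copies of a base estimator. Levy and van der Laan [10] apply kernel smoothing to the distribution of the CATE. Higher-order influence functions [11] and their recent machine learning versions [12, 13] also go beyond first-order debiasing, using a chosen working space. Our procedure needs no such space, and it handles a kink at an unknown location.

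## 2 Approach

We observe i.i.d. copies $D_1,\dots,D_n$ of $D=(X,Y,Z)\sim P$, with treatment $Z\in\{0,1\}$ and outcome $Y=Y(Z)$. The law $P$ may depend on $n$, but the constants in our assumptions may not. Let

$$
\mu_z(x)=\mathbb E[Y\mid X=x,Z=z],\qquad e_z(x)=\mathbb P(Z=z\mid X=x),\qquad \tau=\mu_1-\mu_0 .
$$

Norms and inner products integrate over a fresh observation, holding fitted functions fixed.

**Assumption 1.** $(Y(0),Y(1))$ is independent of $Z$ given $X$, $e_z\ge c>0$, $\operatorname{Var}(Y\mid X,Z)\le L$, and $Y^2$ is uniformly integrable in $n$.

For fixed $P$, these are Assumptions 1–3 of [1]. The target $\mathrm{WTE}_\alpha$ is the supremum of $\mathbb E_Q\tau(X)$ over mixture components $Q$ of $P_X$ with weight at least $\alpha$. Let $F$ be the distribution function of $\tau(X)$ and $q_\alpha$ its $(1-\alpha)$-quantile.

**Lemma 1** ([14]; [1, Lemma 1]). *Let $\Pi(\eta)=\mathbb E(\tau(X)-\eta)_+$. For $\alpha\in(0,1)$,*
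$$\mathrm{WTE}_\alpha=\min_\eta\{\eta+\Pi(\eta)/\alpha\},$$
*and $q_\alpha$ is a minimizer.*

We estimate the whole function $\Pi$ and then minimize. The estimate has three ingredients.

The first is the augmented inverse propensity weighted score

$$
\Gamma=\tau(X)+\frac{Z(Y-\mu_1(X))}{e_1(X)}-\frac{(1-Z)(Y-\mu_0(X))}{e_0(X)},
$$

which satisfies $\mathbb E[\Gamma\mid X]=\tau(X)$. We write $\hat\Gamma$ for its version with $\hat\mu_z$, $\hat e_z$ and $\hat\mu_1-\hat\mu_0$ in place of $\mu_z$, $e_z$ and $\tau$.

The second is a smoothed hinge. Fix $\beta\ge0$ and a $C^\infty$ kernel $\mathcal K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil+1$. Set $\phi(t)=\int(t-v)_+\mathcal K(v)\,dv$. Then $\phi''=\mathcal K$, and $\phi(t)=t_+$ for $|t|\ge1$.

The third is a Taylor expansion built from independent CATE fits $\hat\tau_0,\dots,\hat\tau_r$. Let $b$ be a bandwidth and let $\mathrm{cl}$ denote clipping to $[-1,1]$. Define

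$$
t_\eta=\frac{\hat\tau_0-\eta}{b},\qquad
R_j=\mathrm{cl}\Big(\frac{\hat\tau_j-\hat\tau_0}{b}\Big),\qquad
M_\ell(y)=\prod_{j=1}^{\ell}R_j+\sum_{i=1}^{\ell}(y-R_i)\prod_{\substack{1\le j\le \ell\\ j\ne i}}R_j .
$$

In particular, $M_0=1$ and $M_1(y)=y$. Our score is

$$
\Phi_\eta(D)=b\sum_{\ell=0}^r\frac{\phi^{(\ell)}(t_\eta)}{\ell!}\,
M_\ell\Big(\frac{\hat\Gamma-\hat\tau_0}{b}\Big). \tag{2}
$$

The product in $M_\ell$ estimates $((\tau-\hat\tau_0)/b)^\ell$. The sum cancels the part of its error that is linear in the errors of $\hat\tau_1,\dots,\hat\tau_\ell$.

**Algorithm 1 (cross-fitting with replicates).** Fix integers $K\ge2$ and $r\ge1$.

1. Split the data into $K$ folds of size $m=n/K$.
2. For each fold, take $r+3$ disjoint blocks of size $N\asymp n$ outside it. Run the CATE learner on $r+1$ of them, the outcome learner on one, and the propensity learner on the last. Evaluate (2) on the fold.
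3. Set $\hat\Pi(\eta)=n^{-1}\sum_i\Phi_\eta(D_i)$ and return
$$\hat\omega_\alpha=\min_\eta\{\eta+\hat\Pi(\eta)_+/\alpha\}.$$
4. With $\hat\eta_\alpha$ a minimizer, let $\hat\sigma^2_\alpha$ be the sample variance of $\Phi_{\hat\eta_\alpha}(D_i)/\alpha$.

For $\alpha\in(0,1)$ the objective is continuous and coercive, so a minimizer exists. Since $\hat\Pi_+\ge0$ does not depend on $\alpha$, the estimate is nonincreasing in $\alpha$, as the target is.

## 3 Asymptotics

**Definition 1.** A random function $\xi$ is *diffuse* if
$$\mathbb E\langle w,\xi\rangle^2\le L\|w\|_2^2/n$$
for every nonrandom $w\in L^2(P_X)$.

A diffuse function may be much larger than $n^{-1/2}$ at every point. Appendix A verifies the definition for the noise of least squares and of local averages.

Fix a compact set $A\subset(0,1)$, possibly a single point.

**Assumption 2.** There is $t_0>0$ such that, for all $\alpha\in A$ and $|t|\le t_0$,
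$$c|t|\le|F(q_\alpha+t)-(1-\alpha)|\le L|t|.$$
If $\beta>0$, then $F$ also has a density on $[q_\alpha-t_0,q_\alpha+t_0]$ with $\beta$-Hölder norm at most $L$.

The Hölder norm controls the derivatives up to order $j=\lceil\beta\rceil-1$ and the $(\beta-j)$-Hölder constant of the last one. This is smoothness of a one-dimensional law, and $\tau$ itself may be rough. For instance, if $\tau(X)$ is a sum of two independent terms and one has a $\beta$-Hölder density on $\mathbb R$, then so does $\tau(X)$.

**Assumption 3.** The error of the CATE learner on a block is $\hat\tau-\tau=B+\xi$, where both parts are determined by that block and $\xi$ is diffuse. For some $p\in[2,\infty]$:

- (a) $n^{-1}\le b=o(n^{-\gamma_\beta})$;
- (b) $\|B\|_p=o_p\big(b^{1/p}\min\{b,n^{-1/4}\}\big)$;
- (c) $\mathbb E|\xi(X)/b|^{r+1}=O(n^{-1/2})$.

The decomposition is used only in the analysis. Suppose $\|B\|_p=O_p(n^{-\rho})$, $\mathbb E|\xi(X)|^j=O(n^{-j\gamma})$ for every $j$, and (1) holds. Then Assumption 3 holds with $b=n^{-\gamma_\beta}/\log n$ and any $r$ such that $(r+1)(\gamma-\gamma_\beta)>1/2$.

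**Assumption 4.** We have $\hat e_z\ge c$, and the errors $\varepsilon^\mu_z=\hat\mu_z-\mu_z$ and $\varepsilon^e_z=1-e_z/\hat e_z$ are $o_p(1)$ in $L^2$. For each $z$, one of the following holds.

- (i) $\|\varepsilon_z^\mu\|_2\|\varepsilon_z^e\|_2=o_p(n^{-1/2})$.
- (ii) $\varepsilon_z^\mu=B^\mu+\xi^\mu$ and $\varepsilon_z^e=B^e+\xi^e$, with each part determined by its own block. The parts $\xi^\mu,\xi^e$ are diffuse, all four parts are $o_p(1/\log n)$ in $L^2$, and $\|B^\mu\|_2\|B^e\|_2=o_p(n^{-1/2})$.

Option (i) is the usual product rate, which is automatic when the propensity score is known. Option (ii) follows the idea of [7, 8].

Let $\Phi^\star_\alpha=(\Gamma-q_\alpha)\mathbf 1\{\tau(X)>q_\alpha\}$ and define
$$\psi_\alpha=\{\Phi^\star_\alpha-\Pi(q_\alpha)\}/\alpha,\qquad \sigma_\alpha^2=\mathbb E\psi_\alpha^2 .$$
This is the influence function of [1], where it is shown to be efficient.

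**Theorem 1.** *Under Assumptions 1–4,*

$$
\sup_{\alpha\in A}\Big|\sqrt n(\hat\omega_\alpha-\mathrm{WTE}_\alpha)-\frac1{\sqrt n}\sum_{i=1}^n\psi_\alpha(D_i)\Big|=o_p(1).
$$

*For each $\alpha\in A$, we have $\hat\sigma_\alpha^2-\sigma_\alpha^2=o_p(1)$ and $\sqrt n(\hat\omega_\alpha-\mathrm{WTE}_\alpha)/\hat\sigma_\alpha\Rightarrow N(0,1)$.*

The special case $\beta=0$, $\xi=0$, $r=1$, $p=\infty$ recovers the rate conditions of [1] and [2], on choosing $\|B\|_\infty\ll b\ll n^{-1/4}$. Taking $\xi=0$ and $p=2$ covers any learner with $L^2$ error $O_p(n^{-\rho})$ for some $\rho>1/4+\gamma_\beta/2$. This threshold is below $3/8$ for every $\beta>0$.

For almost every subpopulation size, the term $\gamma_\beta/p$ in (1) can be dropped.

**Corollary 1.** *Let $P$ be fixed and let $\tau(X)$ have a density. Take $N$ to be a power of two and $b=N^{-\gamma_\beta}/\log N$, and suppose the law of $B$ depends only on $N$. Keep Assumptions 1, 3 and 4, but replace 3(b) by $\|B\|_2=O_p(N^{-\rho})$ for some $\rho>1/4$. Then the conclusions of Theorem 1 hold with $A=\{\alpha\}$ for almost every $\alpha$ at which Assumption 2 holds. If $\beta=0$, this means almost every $\alpha\in(0,1)$.*

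Munch and Gerds [15] also use averaging over thresholds to obtain a remainder controlled in $L^2$, for spline approximations of $F$.

### Sketch of proof for Theorem 1

Part I (Appendix B) shows that, for $\eta$ near $q_\alpha$, the sampling fluctuation of $\Phi_\eta$ is asymptotically that of $\Phi^\star_\alpha$.

Part II (Appendix C) studies the mean of $\Phi_\eta$. Apart from the smoothing and Taylor errors, each term arising from the CATE fits contains the errors of at least two independent fits. If one factor is diffuse, the others form a small weight independent of it, and the term is $o_p(n^{-1/2})$. Otherwise the term is at least quadratic in $B$.

Part III (Appendix D) minimizes over $\eta$ and treats the variance.

## 4 Lower bounds

We now show that the exponents in (1) cannot be improved, and that diffuseness cannot be replaced by unbiasedness.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\beta\ge0$. For each case below, there are $\epsilon>0$, sets $\mathcal P_n$ of randomized trials, and a CATE learner common to all of $\mathcal P_n$, with the stated property. The trials have binary outcomes and $e_1=1/2$. They satisfy Assumptions 1 and 2 with $A=\{\alpha\}$ and fixed constants, and*

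$$
\liminf_{n\to\infty}\ \inf_{T}\ \sup_{P\in\mathcal P_n}
\mathbb P\big(|T-\mathrm{WTE}_\alpha|\ge n^{-1/2+\epsilon}\big)\ge\frac12 ,
$$

*where $T$ ranges over all estimators.*

- *(a) Given $0<\gamma<\gamma_\beta$: the learner is least squares in a correct linear model, $B=0$ with probability tending to one, and $\xi$ is diffuse with $\mathbb E|\xi(X)|^j=O(n^{-j\gamma})$ for all $j$.*
- *(b) Given $p\in[2,\infty]$ and $\rho<1/4+\gamma_\beta/p$: we have $\xi=0$ and $\|B\|_p=O(n^{-\rho})$.*
- *(c) Given $\gamma<1/4$: the learner is exactly unbiased and $\|\hat\tau-\tau\|_\infty=O(n^{-\gamma})$.*

The proof is in Appendix E. Part (a) shows that the exponent $(1+\beta)/(2+\beta)$ for linear models is optimal. At $\beta=0$, it shows that some smoothness of the density is necessary to get past $n^{-1/4}$.

## 5 Discussion

Theorems 1 and 2 determine the exponents $(\gamma,\rho)$ that permit efficient inference, except on the boundary of the region (1). They support undersmoothing the CATE learner, since its noise can be corrected and its systematic error in general cannot. When zero is one of the quantiles in Assumption 2, expansion (7) below also shows that $\hat\Pi(0)$ is asymptotically linear for $\mathbb E\,\tau(X)_+$, the gain from optimal treatment assignment.

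Our results are asymptotic, and splitting into $r+3$ blocks may be costly in small samples. Choosing $b$ and $r$ requires lower bounds on $\beta$ and $\gamma$. We do not treat atoms at the quantile, and we do not claim that the condition on $s$ in the table is minimax over Hölder classes.

## References

1. S. Jeong and H. Namkoong. Assessing external validity over worst-case subpopulations. arXiv:2007.02411.
2. N. Kallus. Treatment effect risk: bounds and inference. *Management Science*, 2023. arXiv:2201.05893.
3. M. Li, D. Mittal, H. Namkoong and S. Xia. Evaluating model performance under worst-case subpopulations. arXiv:2407.01316.
4. A. Luedtke and M. van der Laan. Optimal individualized treatments in resource-limited settings. *Int. J. Biostatistics*, 2016.
5. X. Chen, Z. Chen and W. Y. Gao. Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.
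6. J. Whitehouse, Q. Chen, M. Austern and V. Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
7. W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
8. A. McClean, S. Balakrishnan, E. Kennedy and L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
9. V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
10. J. Levy and M. van der Laan. Kernel smoothing of the treatment effect CDF. arXiv:1811.06514.
11. J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
12. V. Chernozhukov and C. Shi. Pragmatic deeply debiased ML. arXiv:2611.33069.
13. Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.
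14. R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.
15. A. Munch and T. Gerds. Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373.
16. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
17. E. Parzen. On estimation of a probability density function and mode. *Ann. Math. Statist.*, 1962.
18. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
19. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
20. S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

---

**Notation.** Constants $C$ do not depend on $n$. In Appendices B–D we work on one fold, with empirical measure $P_m$, and set $\mathbb G=\sqrt m(P_m-P)$. The operator $P$ integrates over a fresh observation only. For a sequence $\delta_n\to0$, let
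$$H_n=\{(\alpha,\eta):\alpha\in A,\ |\eta-q_\alpha|\le\delta_n\}.$$

## A Examples of nuisance estimators

In this appendix, outcomes are bounded.

**Example 1 (linear models).** Let $\chi(x)$ be a feature vector. Least squares is invariant to linear changes of features, so assume $\mathbb E\chi\chi^\top=I$. Suppose the leverage $\sup_x|\chi(x)|^2$ is $O(n^a)$ with $a<1$. The leverage bounds the dimension, and has the same order for standard bases.

Regress a bounded response on $\chi$, using either a whole block or one arm of it. Let $\hat\Sigma=N^{-1}\sum_i\chi(X_i)\chi(X_i)^\top$, summed over the units used, and let $\Sigma=\mathbb E\hat\Sigma\succeq cI$. By the matrix Chernoff inequality [16, Theorem 1.1], the event $\mathcal E=\{\Sigma/2\preceq\hat\Sigma\preceq2\Sigma\}$ fails with probability at most $Cn^a\exp(-n^{1-a}/C)$.

Let $\zeta_i$ be the response minus its conditional mean, and define

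$$
\xi(x)=\chi(x)^\top\vartheta,\qquad
\vartheta=\mathbf 1_{\mathcal E}\,\hat\Sigma^{-1}N^{-1}\textstyle\sum_i\chi(X_i)\zeta_i .
$$

Given the design, Hoeffding's lemma shows that $v^\top\vartheta$ is sub-Gaussian with variance proxy $C|v|^2/n$. Taking $v=\mathbb E[w\chi]$, which has $|v|\le\|w\|_2$, shows that $\xi$ is diffuse. Taking $v=\chi(x)$ gives all the moment bounds with $\gamma=(1-a)/2$. This exceeds $\gamma_\beta$ exactly when $a<(1+\beta)/(2+\beta)$.

If both $\mu_z$ are linear in $\chi$, the two fits and their difference have no systematic error on $\mathcal E$. Theorem 1 then applies, through Assumption 4(ii), with any propensity estimate that is bounded away from zero and one and has $L^2$ error $o_p(1/\log n)$.

**Example 2 (smooth CATE in a trial).** Let $X$ have a density bounded above and below on $[0,1]^d$, and let $\tau$ be $s$-Hölder. Regress $ZY/e_1-(1-Z)Y/e_0$ on piecewise polynomials of degree $\lceil s\rceil-1$ over a grid of $J\asymp n^a$ cubes. Example 1 controls the noise.

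Let $\tilde g$ be the empirical projection of a bounded function $g$. On $\mathcal E$, for each cube $Q$,

$$
\sup_Q\tilde g^2\le CJ\,P[\tilde g^2\mathbf 1_Q]\le CJ\,P_N[g^2\mathbf 1_Q]\le C\|g\|_\infty^2,
$$

where $P_N$ is the empirical measure of the block. Applying this to the error of the piecewise Taylor approximation of $\tau$ gives $\|B\|_\infty\le Cn^{-as/d}$.

We can therefore satisfy (1) with $p=\infty$ whenever $s>\frac d4\cdot\frac{2+\beta}{1+\beta}$. The outcome models need only be consistent.

**Example 3 (local averages).** Average the response of Example 2 with weights $w_i(x)\ge0$ that sum to one and depend only on the covariates and on independent data. Suppose that, on an event $\mathcal E$ determined by the weights and with probability tending to one,
$$\max_{i,x}w_i(x)\le Cn^{-2\gamma},\qquad \max_i\|w_i\|_1\le C/n.$$
Then $\xi=\mathbf 1_{\mathcal E}\sum_iw_i\zeta_i$ satisfies the moment bounds, by Hoeffding's lemma. It is diffuse because
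$$\sum_i\langle w,w_i\rangle^2\le\sum_i\|w_i\|_1\langle w^2,w_i\rangle\le C\|w\|_2^2/n .$$

## B Proof of Theorem 1: Part I

We first record some consequences of the assumptions. Since $\mu_z^2\le\mathbb E[Y^2\mid X]/c$, both $\tau^2$ and $\Gamma^2$ are uniformly integrable. Also $\operatorname{Var}(\Gamma\mid X)\le C$. For $\alpha\in A$ and $t>0$, we have $|q_\alpha|\le C$ and $P(|\tau-q_\alpha|\le t)\le Ct$.

Write $\hat\tau_j-\tau=B_j+\xi_j$. Then

$$
\|B_j\|_2+\|\xi_j\|_2=o_p(b),\qquad \|\hat\Gamma-\Gamma\|_2=o_p(1). \tag{3}
$$

The first bound follows from Assumption 3(b) and (c). For the second, arm $z$ contributes to $\hat\Gamma-\Gamma$, up to sign,
$$\varepsilon_z^\mu\big(1-\mathbf 1\{Z=z\}/\hat e_z\big)-\mathbf 1\{Z=z\}(Y-\mu_z)\,\varepsilon^e_z/e_z ,$$
whose norm is at most $C(\|\varepsilon^\mu_z\|_2+\|\varepsilon^e_z\|_2)$.

Separating the terms $\ell=0,1$ in (2) gives

$$
\Phi_\eta=\int\mathcal K(v)(\hat\Gamma-\eta-bv)\mathbf 1\{\hat\tau_0>\eta+bv\}\,dv+\sum_{\ell=2}^r\phi^{(\ell)}(t_\eta)V_\ell . \tag{4}
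$$

Here $V_\ell$ does not depend on $\eta$, and
$$|V_\ell|\le C\big(b+|\hat\Gamma-\hat\tau_0|\max_j|R_j|\big).$$
We have $|R_j|\le1$, and $\|R_j\|_2=o_p(1)$ by (3). Splitting $\hat\Gamma-\hat\tau_0=(\hat\Gamma-\Gamma)+(\Gamma-\tau)+(\tau-\hat\tau_0)$ and using the conditional variance bound gives $\|V_\ell\|_2=o_p(1)$.

**Lemma 2.** *For nonrandom functions $U,V$ of $D$ and $j\in\{2,4\}$,*
$$\mathbb E\sup_\eta|\mathbb G[V\mathbf 1\{U>\eta\}]|^j\le C\,\mathbb E(P_mV^2)^{j/2}.$$

*Proof.* Symmetrize, condition on the data, and order the observations by $U$. The supremum is then at most the largest absolute partial sum of a Rademacher series. Apply the inequalities of Doob and Khintchine. ∎

We use this lemma conditionally on the training blocks.

**Proposition 1.** *For every $\delta_n\to0$, $\ \sup_{H_n}|\mathbb G(\Phi_\eta-\Phi_\alpha^\star)|=o_p(1)$.*

*Proof.* For $\ell\ge2$,
$$\phi^{(\ell)}(t_\eta)=\int\phi^{(\ell+1)}(v)\mathbf 1\{\hat\tau_0>\eta+bv\}\,dv.$$
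By Lemma 2, the sum in (4) therefore contributes $o_p(1)$.

After enlarging $\delta_n$ by $b$, it suffices to prove the claim with $(\hat\Gamma-\eta)\mathbf 1\{\hat\tau_0>\eta\}$ in place of $\Phi_\eta$. Lemma 2 and (3) allow us to replace $\hat\Gamma-\eta$ by $\Gamma-q_\alpha$. Since $q_\alpha$ is bounded, it remains to show, for $V\in\{\Gamma,1\}$, that

$$
\sup_{H_n}\big|\mathbb G\big[V(\mathbf 1\{\hat\tau_0>\eta\}-\mathbf 1\{\tau>q_\alpha\})\big]\big|=o_p(1).
$$

Fix $M$ and $\delta\in(0,1)$, and set $V'=V\mathbf 1\{|V|\le M,\ |\hat\tau_0-\tau|\le\delta\}$. By Lemma 2, the contribution of $V-V'$ has conditional second moment at most $CP[V^2\mathbf 1\{|V|>M\}]+o_p(1)$.

Choose a $\delta$-net $\{y_i\}$ inside $\{q_\alpha:\alpha\in A\}$ with at most $C/\delta$ points. Suppose $\delta_n\le\delta$ and $|q_\alpha-y_i|\le\delta$. Where $V'\ne0$, the two indicators can differ only if $|\tau-y_i|\le3\delta$. We may thus replace $V'$ by $V'\mathbf 1\{|\tau-y_i|\le3\delta\}$.

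For each $i$, Lemma 2 bounds the fourth moment of the resulting supremum by $CM^4(\delta^2+\delta/m)$. The sum over $i$ is at most $CM^4(\delta+1/m)$. Let $n\to\infty$, then $\delta\to0$, then $M\to\infty$. ∎

## C Proof of Theorem 1: Part II

**Proposition 2.** *For every $\delta_n\to0$, uniformly over $H_n$,*
$$|P\Phi_\eta-\Pi(\eta)|\le o_p(n^{-1/2})+o_p(n^{-1/4})\,|\eta-q_\alpha| .$$

We need two lemmas. The first makes diffuseness uniform in the threshold, by a Fourier device familiar from kernel density estimation [17].

**Lemma 3.** *Let $\xi$ be diffuse and independent of random functions $(U,W)$ of $X$. If $g$ is smooth with compact support, then for every $b>0$,*

$$
\mathbb E\Big[\sup_\eta\big|\langle g((U-\eta)/b)W,\xi\rangle\big|\ \Big|\ U,W\Big]\le C_g\|W\|_2/\sqrt n .
$$

*For $g=\phi'$, $b\le1$ and $\eta$ in a fixed bounded interval, the bound holds with an extra factor $\log(2/b)$.*

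*Proof.* Write $g(t)=\int\tilde g(v)e^{ivt}dv$ with $\tilde g$ integrable. The supremum is at most
$$\int|\tilde g(v)|\,|\langle e^{ivU/b}W,\xi\rangle|\,dv.$$
Applying Definition 1 to the real and imaginary parts proves the first claim.

For the second, note that $g_0(t)=\phi'(t)-\phi'(t/2)$ is smooth with compact support. Choose $k$ such that $b'=2^kb\in[1,2)$. Then
$$\phi'(t/b)=\phi'(t/b')+\sum_{i=0}^{k-1}g_0\big(t/(2^ib)\big).$$
The first claim covers each of the $k$ summands. Write the remaining term as its value at one endpoint of the interval plus the integral of its derivative in $\eta$. Definition 1 bounds the endpoint value, and the first claim with $g=\phi''$ bounds the integral. ∎

Let $\Psi_\eta$ be the score (2) with $\hat\Gamma$ replaced by $\tau$. Put $\bar B=\max_{0\le j\le r}|B_j|$ and $\bar\xi=\max_{0\le j\le r}|\xi_j|$.

**Lemma 4.** *Pointwise in $X$,*

$$
\Psi_\eta=b\,\phi\Big(\frac{\tau-\eta}b\Big)+\sum_{\ell=2}^r\sum_{j=1}^\ell\phi^{(\ell)}(t_\eta)W_{\ell j}\,\xi_j+\mathfrak R_\eta . \tag{5}
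$$

*Here $W_{\ell j}$ depends neither on $\eta$ nor on block $j$, $\|W_{\ell j}\|_2=o_p(1)$, and*

$$
|\mathfrak R_\eta|\le Cb(\bar\xi/b)^{r+1}+C\mathcal B_\eta,\qquad
\mathcal B_\eta=\frac{\bar B^2}{b+\bar B}\,\mathbf 1\{|\tau-\eta|\le2(b+\bar B)\}.
$$

*Proof.* Let $a_j=(\hat\tau_j-\tau)/b$ and $u=-a_0$, so that $t_\eta+u=(\tau-\eta)/b$. Define

$$
W_{\ell j}=-\frac1{\ell!}\sum_{\substack{S\subseteq\{1,\dots,\ell\}\\ j\in S,\ |S|\ge2}}(|S|-1)\,\mathrm{cl}(u)^{\ell-|S|}\prod_{i\in S,\,i<j}\mathrm{cl}(B_i/b)\prod_{i\in S,\,i>j}\mathrm{cl}(a_i).
$$

This function is bounded and does not involve block $j$. Each summand has a factor indexed by $S\setminus\{j\}$, so (3) gives $\|W_{\ell j}\|_2=o_p(1)$.

Define $\mathfrak R_\eta$ by (5). If the segment from $t_\eta$ to $t_\eta+u$ misses $[-1,1]$, then $\phi$ is affine near it and $\mathfrak R_\eta=0$. We may therefore assume $|\tau-\eta|\le b(1+|u|)$.

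*Case 1: $\max\{\bar B,\bar\xi\}\le b/4$.* No clipping occurs, so $R_j=u+a_j$. Also $|\tau-\eta|\le2b$. With $\pi(t)=\prod_{j=1}^\ell(u+ta_j)$, we have

$$
M_\ell(u)=\pi(1)-\pi'(1)=u^\ell-\sum_{|S|\ge2}(|S|-1)u^{\ell-|S|}\prod_{i\in S}a_i .
$$

The terms $u^\ell$ form the Taylor polynomial of $b\phi(t_\eta+u)$. Its error is at most
$$Cb|u|^{r+1}\le Cb(\bar\xi/b)^{r+1}+C\bar B^2/b.$$
For the other terms, telescoping gives

$$
\prod_{i\in S}a_i=\prod_{i\in S}\frac{B_i}b+\sum_{j\in S}\frac{\xi_j}b\prod_{i\in S,\,i<j}\frac{B_i}b\prod_{i\in S,\,i>j}a_i .
$$

The sum over $j$ produces exactly the double sum in (5). The first product contributes at most $C\bar B^2/b$, because $|S|\ge2$. In this case $\bar B^2/b\le C\mathcal B_\eta$.

*Case 2: $\max\{\bar B,\bar\xi\}>b/4$.* The derivatives of $\phi$ and the functions $R_j$ and $W_{\ell j}$ are bounded, so $|\mathfrak R_\eta|\le C(b+\bar B+\bar\xi)$.

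If $\bar\xi\ge\bar B$, this is at most $Cb(\bar\xi/b)^{r+1}$. Otherwise $\bar B>b/4$ and $|\tau-\eta|\le b+2\bar B$, so it is at most $C\mathcal B_\eta$. ∎

*Proof of Proposition 2.* Write $\Delta=|\eta-q_\alpha|$. We bound the means of the three terms in (5), and then compare $\Psi_\eta$ with $\Phi_\eta$.

*Smoothing.* The first term has mean $\int\Pi(\eta+bv)\mathcal K(v)\,dv$. If $\beta>0$, then $\Pi''$ is the density of $\tau(X)$ near $q_\alpha$. Taylor's theorem and the moment conditions on $\mathcal K$ show that this mean is $\Pi(\eta)+O(b^{2+\beta})$.

If $\beta=0$, the bound $|b\phi(t/b)-t_+|\le Cb\mathbf 1\{|t|\le b\}$ gives an error of at most $Cb(b+\Delta)$. In both cases the error has the required form, by Assumption 3(a).

*Noise.* Lemma 3, with $U=\hat\tau_0$ and $W=W_{\ell j}$, shows that the mean of the double sum is $o_p(n^{-1/2})$ uniformly in $\eta$. By Assumption 3(c), $bP(\bar\xi/b)^{r+1}=o_p(n^{-1/2})$ as well.

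*Systematic error.* Let $\theta=b^{-1/p}\|\bar B\|_p$, which is $o_p(\min\{b,n^{-1/4}\})$. Work on the event $\theta\le b$ and split according to whether $\bar B\le b$. Hölder's inequality gives

$$
P\mathcal B_\eta\le b^{-1}\|\bar B\|_p^2\,P(|\tau-\eta|\le4b)^{1-2/p}+P[\bar B\mathbf 1\{\bar B>b\}].
$$

The probability is at most $C(b+\Delta)$. The last term is zero if $p=\infty$, and at most $b^2(\theta/b)^p\le\theta^2$ otherwise. Hence

$$
P\mathcal B_\eta\le C\theta^2(1+\Delta/b)\le C(\theta^2+\theta\Delta), \tag{6}
$$

which has the required form.

*Augmentation.* The score is affine in $\hat\Gamma$, and $\mathbb E[\hat\Gamma\mid X]-\tau=\varepsilon_1^\mu\varepsilon_1^e-\varepsilon_0^\mu\varepsilon_0^e$. Therefore

$$
P\Phi_\eta-P\Psi_\eta=\sum_{\ell=1}^r\frac1{\ell!}\big\langle\phi^{(\ell)}(t_\eta)M_\ell',\ \varepsilon_1^\mu\varepsilon_1^e-\varepsilon_0^\mu\varepsilon_0^e\big\rangle .
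$$

The slopes $M_\ell'$ are bounded and depend only on the CATE blocks. Under Assumption 4(i), the contribution of arm $z$ is $o_p(n^{-1/2})$ by Cauchy–Schwarz.

Under 4(ii), write $\varepsilon_z^\mu\varepsilon_z^e=B^\mu B^e+\varepsilon_z^e\xi^\mu+B^\mu\xi^e$. Cauchy–Schwarz handles the first term. Lemma 3 handles the other two, with $W=M'_\ell\varepsilon_z^e$ and $W=M'_\ell B^\mu$. Both weights have norm $o_p(1/\log n)$, and $\log(2/b)=O(\log n)$. ∎

## D Proof of Theorem 1: Part III

*Localization.* For all $\eta\in\mathbb R$ and $|\eta'-\eta|\le b$, the function $(\hat\Gamma-\eta')\mathbf 1\{\hat\tau_0>\eta'\}$ differs from
$$(\tau-\eta)_++(\Gamma-\tau)\mathbf 1\{\hat\tau_0>\eta'\}$$
by at most $|\hat\Gamma-\Gamma|+|\hat\tau_0-\tau|+b$. By Lemma 2, the empirical mean of the second summand is $O_p(n^{-1/2})$, uniformly in $\eta'$.

For the first summand, let $F_m$ be the empirical distribution function of $\tau(X)$. Then

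$$
\mathbb E\sup_\eta|(P_m-P)(\tau-\eta)_+|\le\int\mathbb E|F_m(t)-F(t)|\,dt\le\int\min\{m^{-1/2},Ct^{-2}\}\,dt\to0 .
$$

Together with (3) and (4), this gives $\sup_{\eta\in\mathbb R}|\hat\Pi(\eta)-\Pi(\eta)|=o_p(1)$. The same holds for $\hat\Pi_+$, since $\Pi\ge0$.

The convex function $\mathcal L_\alpha(\eta)=\alpha\eta+\Pi(\eta)$ has right derivative $F(\eta)-(1-\alpha)$. Assumption 2 therefore gives
$$\mathcal L_\alpha(\eta)-\mathcal L_\alpha(q_\alpha)\ge\tfrac c2\min\{|\eta-q_\alpha|,t_0\}^2.$$
It follows that $\sup_{\alpha\in A}|\hat\eta_\alpha-q_\alpha|\le\delta_n$ with probability tending to one, for some $\delta_n\to0$.

Moreover, $\Pi(q_\alpha)\ge\int_0^{t_0}(\alpha-Lt)_+\,dt$ is bounded away from zero on $A$. So $\hat\Pi_+=\hat\Pi$ on $H_n$ with probability tending to one.

*Expansion.* Average Propositions 1 and 2 over the folds. Uniformly on $H_n$,

$$
\hat\Pi(\eta)=\Pi(\eta)+\frac\alpha n\sum_{i=1}^n\psi_\alpha(D_i)+o_p(n^{-1/2})+o_p(n^{-1/4})|\eta-q_\alpha| . \tag{7}
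$$

Evaluating at $\eta=q_\alpha$ gives the required upper bound on $\hat\omega_\alpha$. For the lower bound, evaluate at $\hat\eta_\alpha$ and use the quadratic growth of $\mathcal L_\alpha$, together with
$$\tfrac c2\Delta^2-\lambda\Delta\ge-\lambda^2/(2c),\qquad \lambda=o_p(n^{-1/4}).$$
This proves the uniform expansion.

*Variance.* Fix $\alpha$. For $|\eta-q_\alpha|\le\delta_n$, representation (4) bounds $|\Phi_\eta-\Phi_\alpha^\star|$ by a constant times

$$
|\hat\Gamma-\Gamma|+\delta_n+b+\sum_{\ell\ge2}|V_\ell|+|\Gamma-q_\alpha|\,\mathbf 1\{|\tau-q_\alpha|\le|\hat\tau_0-\tau|+\delta_n+b\}.
$$

This envelope has $L^2$ norm $o_p(1)$, by (3), Assumption 2 and the uniform integrability of $\Gamma^2$. Markov's inequality, conditionally on the training blocks, gives $P_m(\Phi_{\hat\eta_\alpha}-\Phi^\star_\alpha)^2=o_p(1)$. The weak law of large numbers then gives $\hat\sigma^2_\alpha-\sigma^2_\alpha=o_p(1)$.

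Finally,
$$\alpha^2\sigma_\alpha^2\ge\operatorname{Var}\big((\tau-q_\alpha)_+\big)\ge(1-\alpha)\Pi(q_\alpha)^2$$
is bounded away from zero. Uniform integrability gives Lindeberg's condition, and the normal limit follows. ∎

### Proof of Corollary 1

Assumption 3(b) was used only in (3) and (6). The first of these still holds, because $\rho>1/4\ge\gamma_\beta$.

Wherever $\mathcal B_\eta\neq0$, we have $b+|\tau-q_\alpha|\le(b+\bar B)(3+\Delta/b)$. So the first inequality in (6) holds with
$$\theta^2=P\big[\bar B^2/(b+|\tau-q_\alpha|)\big].$$
It suffices to show that this is $o_p(N^{-1/2}/\log^2N)$ for almost every $\alpha$. Define the nonrandom function

$$
\Lambda_N(q)=N^{1/2}\log^2N\cdot\mathbb E\Big[\mathbf 1\{\|B\|_2\le N^{-\rho}\log N\}\frac{B(X)^2}{b+|\tau(X)-q|}\Big].
$$

Its integral over any bounded interval is $O(N^{1/2-2\rho}\log^5N)$, which is summable over powers of two. Hence $\Lambda_N(q)\to0$ for almost every $q$. At each such $q$, Markov's inequality and $\bar B^2\le\sum_jB_j^2$ give the required bound.

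If $\alpha$ is uniform on $(0,1)$, then $q_\alpha$ has the law of $\tau(X)$, which is absolutely continuous. Thus, for almost every $\alpha$, the quantile $q_\alpha$ avoids the exceptional set and $F'(q_\alpha)$ exists and is positive. The latter property is enough for Assumption 2 with $\beta=0$. ∎

## E Proof of Theorem 2

Let $q=1-\alpha$, $Y(0)=0$ and $Y(1)\mid X\sim\mathrm{Bernoulli}(\tau(X))$. In each case we construct two priors on $P$ with the following properties.

- The two induced laws of the sample have total variation distance $o(1)$.
- Outside sets of prior probability $o(1)$, the stated conditions hold, and the values of $\mathrm{WTE}_\alpha$ under the two priors are separated by more than $2n^{-1/2+\epsilon}$.

Let $\mathcal P_n$ consist of the laws outside these exceptional sets. An estimator with error below $n^{-1/2+\epsilon}$ identifies the prior, while the two error probabilities of any test sum to at least $1-o(1)$. This proves the bound.

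In every construction, $\tau(X)$ has a density $f\in[1/2,3/2]$ on $[0,1]$ such that, for some $h\to0$,

$$
\|(f-1)^{(j)}\|_\infty\le Ch^{\beta-j},\qquad 0\le j\le\lceil\beta\rceil . \tag{8}
$$

This implies Assumption 2. Indeed, for $\beta>0$ and $j=\lceil\beta\rceil-1$,
$$|f^{(j)}(y)-f^{(j)}(y')|\le Ch^{\beta-j}\min\{1,|y-y'|/h\}\le C|y-y'|^{\beta-j}.$$

### E.1 Proof of part (a)

We adapt the moment-matching method of [18, 19] so that the density of the CATE stays smooth. Choose $\gamma'\in(\gamma,\gamma_\beta)$ and an integer $R\ge1$ with $(R+1)(\gamma'-\gamma)>1$. Set $h=n^{-\gamma'}$ and $J=\lceil hn^{1-2\gamma}\rceil$.

**Priors.** Let $k$ be a smooth even density supported on $[-1/2,1/2]$, and let $g_0$ be the uniform density on $[-1,1]$.

The function $\lambda(\theta)=\int(\theta+t)_+k(t)\,dt$ satisfies $\lambda''=k$, so it is not a polynomial on $(-1,1)$. Hence there is a smooth $u$, compactly supported in $(-1,1)$, that is orthogonal to all polynomials of degree at most $R$ and has $c_1:=\int u\lambda>0$. The odd part of $\lambda$ is linear, so we may take $u$ even. Rescale it so that $|u|\le1/4$.

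Draw $\theta_1,\dots,\theta_J$ independently from $g_0+h^\beta u$ under the first prior, and from $g_0-h^\beta u$ under the second. Put $\theta_0=0$.

**Model.** Let $X=(G,X_0)$, with $G\in\{0,\dots,J\}$. For $i\ge1$, the cell $G=i$ has probability $h/J$, and within it $(X_0-q)/h$ has density $k$. The cell $G=0$ has probability $1-h$, and on it $X_0$ has subdensity $1-(g_0*k)((y-q)/h)$ for $y\in[0,1]$. Set
$$\tau(X)=X_0+h\theta_G .$$

The CATE lies in the span of $X_0$ and the indicators of the cells $i\ge1$. The residual of $X_0$ after projection on these indicators is bounded, and its norm is bounded below. So the leverage is at most $J/h+C=O(n^{1-2\gamma})$. Example 1 now gives the stated properties of least squares.

**Smoothness.** The density of $\tau(X)$ is $f(y)=1+w((y-q)/h)$, where

$$
w=\frac1J\sum_{i=1}^Jk(\cdot-\theta_i)-g_0*k .
$$

The function $w$ is supported in $[-3/2,3/2]$ and has prior mean $\pm h^\beta u*k$. For each fixed $j$,

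$$
\mathbb E\|w^{(j)}-\mathbb Ew^{(j)}\|_\infty\le\int\mathbb E\big|w^{(j+1)}-\mathbb Ew^{(j+1)}\big|\le CJ^{-1/2}=o(h^\beta).
$$

The last step uses $1-2\gamma-(1+2\beta)\gamma'>1-(3+2\beta)\gamma_\beta>0$.

Thus, with prior probability tending to one, $w$ and its first $\lceil\beta\rceil$ derivatives are uniformly within $o(h^\beta)$ of their means. On this event, $f\in[1/2,3/2]$ and (8) holds.

**Separation.** The function $u*k$ is even and integrates to zero. On the same event, therefore,
$$F(q)-q=h\int_{-\infty}^0w=o(h^{1+\beta}).$$
Since $f\ge1/2$, the minimum of $\alpha\eta+\Pi(\eta)$ is within $(F(q)-q)^2$ of its value at $q$. Also $\Pi(q)=\alpha^2/2+h^2\int t_+w(t)\,dt$. Hence

$$
\alpha\,\mathrm{WTE}_\alpha=\alpha q+\alpha^2/2\pm c_1h^{2+\beta}+o(h^{2+\beta}).
$$

Because $\gamma'(2+\beta)<1/2$, this gives the required separation.

**Total variation.** Covariates and treatments have the same law under both priors, so we condition on them. The cells are then independent. By Chernoff's bound, with probability tending to one, every cell $i\ge1$ contains at most $2n^{2\gamma}$ units.

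In such a cell, the likelihood ratio against $\theta_i=0$ is the product over treated units

$$
\prod_l(1+h\theta_i\zeta_l),\qquad \zeta_l=\frac{Y_l-X_{0l}}{X_{0l}(1-X_{0l})}.
$$

Under $\theta_i=0$, the $\zeta_l$ are independent and centered, with bounded variance. Expand the product and average over each prior. The terms of degree at most $R$ agree, and distinct monomials in the $\zeta_l$ are orthogonal. The difference between the two averaged likelihood ratios therefore has second moment at most

$$
C\sum_{j>R}(Cn^{2\gamma}h^2)^j=O\big(n^{-2(R+1)(\gamma'-\gamma)}\big).
$$

The square root of this quantity bounds the total variation distance in one cell. Summing over $J\le n$ cells gives $o(1)$, by the choice of $R$. ∎

### E.2 Proof of part (b)

We use random signs on a fine partition, as in [20], arranged to keep the density smooth. Choose $\nu\in(0,1/4)$ with $\nu(1+4\gamma_\beta/p)>\rho$. Set $t=n^{-\nu}$ and $h=t^{4\gamma_\beta}$, so that $h\ge t$ and $t^2=h^{2+\beta}$.

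Let $g_1$ be smooth and compactly supported, with $0\le g_1\le1$, $|g_1''|\le1$, and $g_1=c_2>0$ on $[-1,1]$. Put $g(y)=g_1((y-q)/h)$.

Let $X=(X_0,X_1,X_2)$ be uniform on $[0,1]^3$. Split $[0,1]$ into $n^3$ equal intervals. On each one, let $S$ equal an independent random sign on the left half and the opposite sign on the right half. The first prior sets $\tau=X_0$. The second sets

$$
\tau=X_0+t\,S(X_1)\,\mathbf 1\{X_2<g(X_0)\}.
$$

The learner always returns $X_0$. Its $L^p$ error is at most $Cth^{1/p}=O(n^{-\rho})$.

For every choice of signs, the second CATE has density
$$f(y)=1+\tfrac12\{g(y+t)+g(y-t)-2g(y)\}.$$
The $j$th derivative of $f-1$ is bounded by $\frac12t^2h^{-2-j}\|g_1^{(j+2)}\|_\infty$. So $f\in[1/2,3/2]$ and (8) holds.

Since $g$ is constant on $[q-t,q+t]$, the $(1-\alpha)$-quantile remains $q$. Relative to the first prior, $\alpha\,\mathrm{WTE}_\alpha$ therefore increases by

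$$
\frac12\int g(y)(t-|y-q|)_+\,dy=\frac{c_2t^2}2 .
$$

This gives the required separation, because $2\nu<1/2$.

With probability at least $1-1/n$, no two sampled values of $X_1$ share an interval. Given such covariates, the signs at the sampled points are independent and fair. The treated outcomes are then independent $\mathrm{Bernoulli}(X_0)$ variables under both priors. The total variation distance is thus at most $1/n$. ∎

### E.3 Proof of part (c)

Use the construction of part (b) with $\max\{\gamma,0\}<\nu<1/4$. Add an independent covariate that is zero except with probability $1/(n\log n)$. When it is nonzero, it equals a label identifying $\tau$ among the finitely many possibilities.

Let $\pi\asymp1/\log n$ be the probability that a block contains a label. The learner returns $X_0+(\tau-X_0)/\pi$ if its block contains a label, and $X_0$ otherwise. It is exactly unbiased, and its error is at most $t/\pi=O(n^{-\gamma})$.

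With probability at least $1-1/\log n$, the whole sample contains no label. The total variation distance is therefore still $o(1)$, and the separation is unchanged. ∎
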